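# Instance-Optimal Running Time for Planning with Greedy Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-Time Dynamic Programming (RTDP) and its variants are used because they can solve a Markov Decision Process (MDP) while touching few of its states. Their known time and regret bounds nevertheless grow with the whole state space. We show that 1-step greedy planning can compete in total running time with the best planner for each individual MDP. Let OPT be the fewest states that a never-erring planner must read to certify the optimal value, when its heuristic is looser than ours by a factor $1+\kappa$. We give a variant of RTDP that certifies an $\epsilon$-optimal policy with $\mathrm{OPT}\cdot H\kappa^{-1}$ Bellman backups, up to factors polylogarithmic in the accuracy. Here $H$ is the horizon or the effective horizon, and the state space may be infinite. The factor $H/\kappa$ is optimal for trial-based planners, and both RTDP and Bounded RTDP can be exponentially slower. The competitor may be given the same heuristic for most scalings of that heuristic, and whenever it is strictly consistent. We also replace the number of states by OPT in regret bounds for RTDP and for greedy model-based reinforcement learning.

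## 1 Introduction

Model-based Reinforcement Learning (RL) relies on a planner to turn a model into a policy. In large problems the model is given implicitly, and even one pass over its states is unaffordable.

Two families of planners avoid such a pass by using an optimistic estimate of the value, called a *heuristic*. Search methods such as AO\* and LAO\* (Nilsson, 1980; Hansen and Zilberstein, 2001) grow a partial model and solve it again as it grows. Their running time can be quadratic in the part they explore. Trial-based methods such as RTDP (Barto et al., 1995) follow a greedy policy and update only the state they are in.

Efroni et al. (2019) proved that RTDP has regret $\tilde O(SH^2)$ with $S$ states and horizon $H$, and deduced that 1-step planning suffices for minimax-optimal learning. This is a worst-case statement, and in the worst case backward induction is already faster than RTDP. The purpose of RTDP is to exploit problems in which few states matter. For deterministic problems, A\* does so optimally: up to ties, it reads only states that every correct algorithm must read (Dechter and Pearl, 1985), and it spends logarithmic time per edge. We therefore ask: *Can 1-step planning solve every MDP in time nearly proportional to the part of it that any planner has to read?*

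We show that it can, under qualifications that we make precise. Our benchmark may be tailored to the MDP at hand, and it pays only for the states it reads. It must never return a wrong answer, and it receives a slightly looser heuristic and a tighter accuracy target. Our algorithm pays for all of its computation.

We first extract from any competing planner a *certificate*, and bound the regret of unmodified RTDP by its size. We then introduce Ladder RTDP, which maintains value functions at several levels of optimism and uses the difference between adjacent levels to direct its trials. Our main result, Theorem 6, bounds its running time linearly in the certificate and polylogarithmically in $1/\epsilon$ (Table 1). We give two conditions under which the competitor may use the same heuristic, and prove that some such condition is necessary. Finally, we extend the regret bound to an unknown model.

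| Algorithm | Backups for accuracy $\epsilon$ |
|---|---|
| Value iteration | $\lvert\mathcal S\rvert$ (finite horizon), $\tilde O(H\lvert\mathcal S\rvert)$ (discounted) |
| RTDP (Efroni et al., 2019) | $\tilde O(H^2\lvert\mathcal S\rvert/\epsilon)$ in $\epsilon$-suboptimal episodes |
| Bounded RTDP (Proposition 10) | can be $\epsilon^{-\Omega(1)}$ when $H,\mathrm{OPT}=O(\log\frac1\epsilon)$ |
| **Ladder RTDP** (Theorem 6) | $\tilde O(H\cdot\mathrm{OPT}/\kappa)$ on every MDP |
| Any trial-based planner (Theorem 9) | $\Omega(H\cdot\mathrm{OPT}/\kappa)$ steps on some MDP |

*Table 1: Cost of planning. The time-step is part of the state, so $\lvert\mathcal S\rvert=SH$ in the finite-horizon setting. The notation $\tilde O$ hides logarithmic factors.*

## 2 Notations and Definitions

An MDP has a countable state space $\mathcal S$, an initial state $s_1$, $A$ actions, rewards $r(s,a)\ge0$, and finitely supported transition vectors $p(\cdot\mid s,a)$ of mass at most one. The missing mass is the probability of terminating. Each state has at most $B$ successors. We treat two settings:

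- **Finite horizon:** every path contains at most $H$ states.
- **Discounted:** every transition vector has mass at most $1-1/H$.

The optimal value $V^*$ is the bounded fixed point of
$$TV(s):=\max_a\ r(s,a)+p(\cdot\mid s,a)^TV .$$
A *backup* is the assignment $V(s)\leftarrow TV(s)$. A bounded function $V$ is a *supersolution* if $V\ge TV$, which implies $V\ge V^*$. It is a *subsolution* if $V\le TV$, which implies that its greedy policy $\pi$ satisfies $V\le V^\pi\le V^*$.

Our algorithms assume that $p(s\mid s,a)=0$. A self-loop is removed by dividing the reward and the other probabilities by $1-p(s\mid s,a)$. This changes neither $V^*$ nor the set of supersolutions.

A *heuristic* is a supersolution $u:\mathcal S\to[0,R]$, also known as a consistent heuristic. Since rewards are nonnegative, $\beta u$ is a supersolution for every $\beta\ge1$. Suppose a bounded $\ell$ is known with $\ell(s)\le r(s,a)+p(\cdot\mid s,a)^T\ell$ for all $s,a$. Shaping the rewards by $\ell$ (Ng et al., 1999) then gives our setting with heuristic $u-\ell$, so $\beta$ scales the width of the interval $[\ell,u]$.

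A *planner* starts with $s_1$ and its heuristic value. It may *expand* any state it has seen, which reveals the state's rewards and transitions and the heuristic values of its successors.

**Definition 1 (Benchmark).** A planner is *$\epsilon$-sound* if, for every MDP, heuristic and random seed, any number it returns lies in $[V^*(s_1),V^*(s_1)+\epsilon]$. For a fixed MDP and heuristic $u$, let $\mathrm{OPT}_\beta(\epsilon)$ be the least number of expansions after which some $\epsilon$-sound planner, given the heuristic $\beta u$, halts on this MDP.

The planner is chosen after the MDP, so it can know where to look. A run that does not halt has infinite cost. Since $\mathrm{OPT}_\beta(\epsilon)\le\mathrm{OPT}_\beta(0)$, all our bounds also hold against exact planners.

**Definition 2 (Certificate).** A set $C\subseteq\mathcal S$ is a *$(\beta,\epsilon)$-certificate* if some supersolution $Z$, called its *witness*, satisfies
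$$Z\ge\beta u\ \text{ outside } C,\qquad Z(s_1)\le V^*(s_1)+\epsilon .$$
We write $c_\beta(\epsilon)$ for the least size of such a set.

For an agent that plays $\pi_k$ in episode $k$, let $\mathrm{Regret}(K):=\sum_{k=1}^K\big(V^*(s_1)-V^{\pi_k}(s_1)\big)$.

## 3 Real-Time Dynamic Programming

In this section the horizon is finite. RTDP initializes $\bar V=u$. At each visited state it backs up $\bar V$, takes a greedy action, and moves according to $p$.

Our comparisons with other planners all pass through the following lemma. The proofs for this section are in Appendix A.

**Lemma 1 (Planners Yield Certificates).** *Let $\beta\ge1$. If an $\epsilon$-sound planner with heuristic $\beta u$ halts after expanding the set $C$, then $C$ is a $(\beta,\epsilon)$-certificate with a witness $Z\le\beta u$. In particular, $c_\beta(\epsilon)\le\mathrm{OPT}_\beta(\epsilon)$.*

Efroni et al. (2019) charge the regret of an episode to the value updates along its trajectory. The next lemma shows that the updates made before leaving a certificate are enough.

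**Lemma 2 (Value Update inside a Certificate).** *Let $C$ be a $(1+\kappa,\epsilon)$-certificate with $\kappa>0$, and let $V^*\le\bar V\le u$. Suppose that a policy $\pi$ and a function $e\ge0$ satisfy*
$$\bar V(s)\le r(s,\pi(s))+p(\cdot\mid s,\pi(s))^T\bar V+e(s)\quad\text{for all } s\in C.$$
*Let $\tau$ be the first time at which the trajectory has left $C$ or terminated. Then*
$$V^*(s_1)-V^\pi(s_1)\le\Big(1+\frac1\kappa\Big)\,\mathbb E^\pi\sum_{t<\tau}e(s_t)+\frac\epsilon\kappa .$$

**Theorem 3 (Regret of RTDP).** *For every $\kappa>0$, $\epsilon\ge0$ and finite $(1+\kappa,\epsilon)$-certificate $C$,*
$$\mathbb E[\mathrm{Regret}(K)]\le\Big(1+\frac1\kappa\Big)\sum_{s\in C}\big(u(s)-V^*(s)\big)+\frac{K\epsilon}\kappa .$$
*In particular, $\mathbb E[\mathrm{Regret}(K)]\le2R\cdot\mathrm{OPT}_2(0)$ for all $K$.*

Taking $C=\mathcal S$, $Z=V^*$ and $\kappa\to\infty$ recovers the expected regret bound $SH^2$ of Efroni et al. (2019).

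Small regret does not make RTDP a fast planner. Take $u\equiv1$ and zero rewards, and let $s_1$ lead to a second state with probability $2\epsilon$. Two expansions solve this MDP. RTDP needs at least $1/(2\epsilon)$ episodes in expectation before $\bar V(s_1)\le\epsilon$.

## 4 Greedy Planning Achieves Instance-Optimal Running Time

To reach high accuracy quickly, simulated trials must favor the transitions that matter. Bounded RTDP (McMahan et al., 2005) weights each successor by the gap between an upper and a lower value. These two values can come from different actions. The gap can then grow along the greedy action, and the added weight draws trials away from the certificate.

Algorithm 1 uses the difference between two *upper* values instead. For several $\beta$ it keeps a table $V_\beta$, initialized at $\beta u$. The table $V_0$ is a lower bound on $V^*$, and $V_1$ is the usual optimistic value. In each phase one table is frozen, and the agent is greedy with respect to the next table below it.

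> **Algorithm 1: Ladder RTDP**
>
> **Input:** $u$, $\kappa\in(0,1]$, $\epsilon\in(0,R]$.
> Set $J=\lceil\log_2\frac{8R}{\kappa\epsilon}\rceil$ and $\beta_j=1+\kappa-\frac{\kappa j}{2J}$ for $j=0,\dots,J$.
>
> For each budget $n=1,2,4,\dots$, perform the following *run*.
>
> 1. Initialize $V_\beta=\beta u$ for all $\beta\in\{0,1,\beta_J,\dots,\beta_0\}$.
> 2. For each *phase* $j=1,\dots,J$, perform $n$ *trials*. Throughout the phase, $G$ denotes the current difference $V_{\beta_{j-1}}-V_{\beta_j}$. A trial starts at $s=s_1$ and repeats these steps:
>    - Choose $a\in\arg\max_a\ r(s,a)+p(\cdot\mid s,a)^TV_{\beta_j}$.
>    - Back up $V_\beta(s)$ for every $\beta\le\beta_j$.
>    - Move to $s'$ with probability $p(s'\mid s,a)\,G(s')/G(s)$. With the remaining probability, end the trial.
>
> **Stopping rule:** before and after each trial, if $V_1(s_1)-V_0(s_1)\le\epsilon$, return $V_1(s_1)$ and the greedy policy of $V_0$.

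Entries are stored only at states that have been backed up. Choosing an action and drawing a successor cost no more than a backup, up to a constant. The number of backups therefore measures the running time.

### 4.1 Running Time Analysis

Let $M:=4J/\kappa$. The first lemma shows, among other things, that the sampling rule is well defined. The proofs for this subsection are in Appendix B.

**Lemma 4 (Properties of the Ladder).** *Throughout phase $j$:*

1. *$V_0$ is a subsolution and never decreases. The other tables are supersolutions and never increase.*
2. *For every $s$, the map $\beta\mapsto V_\beta(s)$ is convex on the indices $\beta\le\beta_j$.*
3. *$G$ never decreases, and $0\le V_{\beta_j}-V_0\le MG$.*
4. *After the backups at a visited state $s$, we have $G(s)>0$ and $p(\cdot\mid s,a)^TG\le G(s)$.*

Fix a finite $(1+\kappa,\kappa\epsilon/4)$-certificate $C$ with witness $Z$. The algorithm knows neither. In phase $j$, define the *relative excess* and its total by
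$$f(s):=\frac{(V_{\beta_j}(s)-Z(s))_+}{G(s)},\qquad\Phi:=\sum_{s\in C}f(s),$$
with $0/0=0$.

**Lemma 5 (Relative Value Update).** *During a phase, $f$ takes values in $[0,M]$, never increases, and vanishes outside $C$. Conditioned on the past, the expected decrease of $\Phi$ in a trial is at least the value of $f(s_1)$ at the start of the trial.*

Thus $\Phi$ is a Decreasing Bounded Process in the sense of Efroni et al. (2019). It involves only the certificate, and its range does not depend on the scale of the current error. Each phase can therefore reduce the error by a constant factor at the same cost.

**Theorem 6 (Running Time of Ladder RTDP).** *Algorithm 1 is $\epsilon$-sound, and the policy it returns is $\epsilon$-optimal at $s_1$. Let*
$$c=c_{1+\kappa}(\kappa\epsilon/4)\le\mathrm{OPT}_{1+\kappa}(\kappa\epsilon/4).$$
*On every MDP, the expected number of trials is at most $320\,J^2c/\kappa$. The expected number of backups is*
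$$O\big(HJ^3c/\kappa\big)\ \text{ with a finite horizon},\qquad O\big(HJ^4c/\kappa\big)\ \text{ with discounting}.$$

*Proof sketch.* Since $\Phi\le Mc$, a phase of $n\ge10Mc$ trials brings the expectation of $f(s_1)$ down to $1/10$. The denominator $G(s_1)$ is at most the error left by the previous phase. Hence the error falls geometrically until it is of order $\kappa\epsilon$. Convexity in $\beta$ converts this bound on an upper value into a bound on $V_1(s_1)-V_0(s_1)$, which triggers the stopping rule. ∎

In the discounted setting, value iteration restricted to $C$ would use $\tilde O(H|C|)$ backups. For constant $\kappa$, Algorithm 1 matches this up to logarithmic factors without being told $C$.

The parameter $\kappa$ need not be tuned. Interleave copies with $\kappa=2^{-i}$, and give copy $i\ge0$ a share of the time proportional to $(i+1)^{-2}$. This attains the backup bound for all $\kappa$ at once, with $c_{1+\kappa}(\kappa\epsilon/8)$ in place of $c$ and an extra factor $O(\log^2(2/\kappa))$.

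### 4.2 Competitors with the Same Heuristic

The smallest certificate grows with $\beta$ and has at most $|\mathcal S|$ states, so it can grow abruptly only at a few values of $\beta$. The proofs for this subsection are in Appendix C.

**Corollary 7 (Most Scalings).** *Fix a finite MDP, a heuristic $u$, $\epsilon\in(0,R]$ and $\delta\in(0,1)$. Let $\kappa=\delta/(2\ln(|\mathcal S|+1))$. For all $\beta\in[1,2]$ outside a set of measure $\delta$, Algorithm 1 with heuristic $\beta u$ makes*
$$\tilde O(H/\delta)\cdot\big(1+\mathrm{OPT}_\beta(\kappa\epsilon/4)\big)$$
*backups in expectation.*

Dechter and Pearl (1985) exclude instances on which the heuristic is too tight. An assumption of this kind also suffices here.

**Corollary 8 (Strictly Consistent Heuristics).** *If $u\ge T((1+\kappa)u)$, then Algorithm 1 makes*
$$\tilde O(H/\kappa)\cdot\big(1+B\cdot\mathrm{OPT}_1(\kappa\epsilon/4)\big)$$
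*backups in expectation.*

This covers planning with no prior knowledge. Consider discounted MDPs with rewards in $[0,1]$, and let $u\equiv H$. If the rewards of an instance are at most $1-\sigma$, the condition holds with $\kappa=\sigma/H$. Fix such an instance. If some sound planner solves it with $O(\epsilon^{-\alpha})$ expansions, then Algorithm 1 solves it in time $\tilde O(\epsilon^{-\alpha})$.

### 4.3 Lower Bounds

Call a planner *trial-based* if it walks along paths that start at $s_1$ and expands only states that it visits. The proofs for this subsection are in Appendix D.

**Theorem 9 (Optimality of the Overhead).** *Let $\kappa\in(0,1]$, $0\le\epsilon<\kappa^2$ and $n\ge H\ge2$. For every $\epsilon$-sound planner there is an MDP with horizon $H$, heuristic $u\equiv1$ and $\mathrm{OPT}_{1+\kappa}(0)\le2n$, on which the planner makes at least $n/(2\kappa)$ expansions in expectation. If the planner is trial-based, it takes at least $Hn/(2\kappa)$ steps in expectation.*

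These MDPs also have $\mathrm{OPT}_1(0)\le2n$. Taking $\kappa=2\sqrt\epsilon$ shows that with equal heuristics and no further condition, every planner has an overhead of $\Omega(\epsilon^{-1/2})$ on some MDP.

The standard gap-weighted rule does not achieve Theorem 6. Bounded RTDP keeps only $V_0$ and $V_1$, and backs up both at each visited state. It acts greedily for $V_1$, and draws $s'$ proportionally to $p(s'\mid s,a)(V_1-V_0)(s')$. It may end a trial early and repeat the trial's backups in reverse order.

**Proposition 10 (Bounded RTDP Is Not Instance-Optimal).** *Fix $\kappa\in(0,1]$. For every integer $d\ge1$ there is an MDP with $B=2$, $H=O_\kappa(d)$ and $\mathrm{OPT}_{1+\kappa}(0)\le d+3$ with the following property. With probability at least $1/2$, Bounded RTDP needs more than $\frac12(1+\frac1{4\kappa})^d$ trials to reduce its gap at $s_1$ to $\epsilon=\kappa2^{-d-2}$.*

On the same MDP, Algorithm 1 runs in expected time polynomial in $d$.

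## 5 Exploration in Model-based RL

We return to finite-horizon episodes in the real environment, now with unknown transitions. Rewards are known, and each transition vector has at most $N\ge1$ nonzero entries. We treat termination as an extra outcome of value zero.

Let $\hat p$ be the empirical transition vector of a pair $(s,a)$ that was tried $n$ times in earlier episodes. If $n=0$, let $\hat p$ put all its mass on termination. Define
$$\alpha=\frac{(N+4)\ln(2KH)}{n\vee1},\qquad\bar Q(s,a)=r(s,a)+\hat p^T\bar V+2\sqrt{\alpha\,\mathrm{Var}_{\hat p}(\bar V)}+R\alpha .$$
The agent follows the greedy scheme of Efroni et al. (2019), initialized at $\bar V=u$. At state $s$ it takes an action $a$ that maximizes $\bar Q(s,a)$, and sets $\bar V(s)\leftarrow\min\{\bar V(s),\bar Q(s,a)\}$. The proof of the following bound is in Appendix E.

**Theorem 11 (Regret with an Unknown Model).** *For every $\kappa\in(0,1]$, $\epsilon\ge0$ and finite nonempty $(1+\kappa,\epsilon)$-certificate $C$,*
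$$\mathbb E[\mathrm{Regret}(K)]\le\tilde O\Big(\frac R\kappa\Big(\sqrt{N|C|AK}+N|C|A\Big)\Big)+\frac{K\epsilon}\kappa ,$$
*where only logarithms of $K$ and $H$ are hidden.*

The agent does not know $\kappa$, $\epsilon$ or $C$. Its regret counts only states that a planner with the true model would have to read. This improves on bounds in terms of $|\mathcal S|$ when the certificate is small. We do not claim that it is instance-optimal among learning algorithms.

## 6 Related Work

**Real-Time Dynamic Programming:** Barto et al. (1995) proved that RTDP converges on the states relevant to an optimal policy, without a rate. The finite-time bounds of Efroni et al. (2019), and their lookahead version (Efroni et al., 2020), scale with the number of states. Our potential arguments build on theirs. Bonet and Geffner (2003), McMahan et al. (2005) and Smith and Simmons (2006) accelerate RTDP in practice, and we take the idea of reweighting transitions by a gap from McMahan et al. We know of no published bound that relates the running time of such a planner to the best planner for the instance.

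**Optimality of heuristic search:** Dechter and Pearl (1985) treat deterministic problems, as do the near-optimal re-expansion bounds of Helmert et al. (2019). Buşoniu and Munos (2012) bound optimistic tree search in MDPs through a near-optimality exponent. Comparing with a slightly handicapped optimum follows Sleator and Tarjan (1985). Anytime A\* (Likhachev et al., 2003) also decreases a weight on the heuristic over time. There the weight sacrifices optimism, whereas ours adds optimism and supplies the sampling distribution.

**Partial exploration and explorable uncertainty:** Křetínský and Meggendorfer (2020) study *cores*, which are sets that every policy is unlikely to leave. They prove that deciding whether a core of given size exists is NP-complete, and search for small cores by a best-effort method. A certificate can be much smaller than a core, since suboptimal policies may leave it. The instance in Theorem 9 adapts the hidden-element constructions used for set selection under explorable uncertainty (see Megow and Schlöter, 2023).

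**Regret bounds with prior knowledge:** The minimax regret of tabular RL is known up to logarithms (Azar et al., 2017; Zhang et al., 2024). Golowich and Moitra (2022) and Gupta et al. (2022) show that predicted or shaped values can reduce the set of states or actions that enters the regret. Chen et al. (2024) remove unreachable states. These works are the closest to Theorem 11, which differs in using greedy model-based updates and in measuring the instance by the cost of an optimal planner. Its variance argument follows Azar et al. (2017) and Zhang et al. (2021).

## 7 Conclusions and Future Work

We showed that 1-step greedy planning can find and solve the relevant part of an MDP in time linear in the size of that part, up to the factor $H/\kappa$ and logarithms. The same notion of relevance controls the regret of greedy agents, with or without a model.

Three questions remain open. We proved that the factor $H$ is necessary only for trial-based planners, and another kind of algorithm might avoid it. Our benchmark excludes sampling planners that may err, which can be much faster than every sound planner. Finally, we do not know whether the factor $\sqrt N$ in Theorem 11 can be removed.

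## References

- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- A. Barto, S. Bradtke, S. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 1995.
- B. Bonet, H. Geffner. Labeled RTDP: Improving the convergence of real-time dynamic programming. *ICAPS*, 2003.
- L. Buşoniu, R. Munos. Optimistic planning for Markov decision processes. *AISTATS*, 2012.
- M. Chen, A. Pacchiano, X. Zhang. State-free reinforcement learning. *NeurIPS*, 2024.
- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- R. Dechter, J. Pearl. Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM*, 1985.
- Y. Efroni, N. Merlis, M. Ghavamzadeh, S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. *NeurIPS*, 2019.
- Y. Efroni, M. Ghavamzadeh, S. Mannor. Online planning with lookahead policies. *NeurIPS*, 2020.
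- N. Golowich, A. Moitra. Can Q-learning be improved with advice? *COLT*, 2022.
- A. Gupta, A. Pacchiano, Y. Zhai, S. Kakade, S. Levine. Unpacking reward shaping. *NeurIPS*, 2022.
- E. Hansen, S. Zilberstein. LAO\*: A heuristic search algorithm that finds solutions with loops. *Artificial Intelligence*, 2001.
- M. Helmert, T. Lattimore, L. Lelis, L. Orseau, N. Sturtevant. Iterative budgeted exponential search. *IJCAI*, 2019.
- J. Křetínský, T. Meggendorfer. Of cores: A partial-exploration framework for Markov decision processes. *Logical Methods in Computer Science*, 2020.
- M. Likhachev, G. Gordon, S. Thrun. ARA\*: Anytime A\* with provable bounds on sub-optimality. *NeurIPS*, 2003.
- H. B. McMahan, M. Likhachev, G. Gordon. Bounded real-time dynamic programming. *ICML*, 2005.
- N. Megow, J. Schlöter. Set selection under explorable stochastic uncertainty via covering techniques. arXiv:2211.01097, 2023.
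- A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- N. Nilsson. *Principles of Artificial Intelligence*. Tioga, 1980.
- D. Sleator, R. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 1985.
- T. Smith, R. Simmons. Focused real-time dynamic programming for MDPs. *AAAI*, 2006.
- Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? *COLT*, 2021.
- Z. Zhang, Y. Chen, J. Lee, S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

## A Proofs of Section 3

We use one fact throughout. Let $V$ be a supersolution, and let $V'$ result from a backup of $V$. Then $TV\le V'\le V$, so $TV'\le TV\le V'$. Hence backups preserve supersolutions and never increase them. Symmetrically, they preserve subsolutions and never decrease them.

**Proof of Lemma 1.** Form a second MDP that agrees with the first on $C$, and in which every state $s\notin C$ pays $\beta u(s)$ and terminates. The function $\beta u$ is a supersolution for this MDP too, so its optimal value $Z$ satisfies $Z\le\beta u$.

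With the same seed, the planner has the same run on both MDPs and returns the same number $v$. Soundness on both gives $Z(s_1)\le v\le V^*(s_1)+\epsilon$.

It remains to check that $Z$ is a supersolution of the original MDP. On $C$ we have $Z=TZ$. Outside $C$ we have $Z=\beta u\ge T(\beta u)\ge TZ$. ∎

The lemma also holds for $\beta u\equiv H$ and planners that are sound only on discounted MDPs with rewards in $[0,1]$. In that case, let each $s\notin C$ pay $1$ and return to itself with probability $1-1/H$. This gives the same $Z$.

**Proof of Lemma 2.** Set all value functions to zero at termination. Let
$$\rho=\mathbb E^\pi\sum_{t<\tau}r(s_t,\pi(s_t)),\qquad\eta=\mathbb E^\pi u(s_\tau),\qquad D=\mathbb E^\pi\sum_{t<\tau}e(s_t).$$
Unrolling the hypothesis up to time $\tau$ gives
$$V^*(s_1)\le\bar V(s_1)\le\rho+\eta+D.$$
Unrolling $Z\ge TZ$ along the same policy gives
$$\rho+(1+\kappa)\eta\le Z(s_1)\le V^*(s_1)+\epsilon.$$
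Together they imply $\kappa\eta\le D+\epsilon$. Rewards are nonnegative, so $V^\pi(s_1)\ge\rho$. Therefore $V^*(s_1)-V^\pi(s_1)\le\eta+D\le(1+1/\kappa)D+\epsilon/\kappa$. ∎

**Proof of Theorem 3.** The table $\bar V$ is always a supersolution below $u$. Apply Lemma 2 to the table at the start of episode $k$, with its greedy policy $\pi_k$ and $e=\bar V-T\bar V$.

The transition graph is acyclic. So when $s_t$ is reached, neither it nor its successors have been updated in this episode, and the backup lowers $\bar V(s_t)$ by exactly $e(s_t)$. Over all episodes, the value of $s\in C$ falls by at most $u(s)-V^*(s)$. Summing over $k$ and taking expectations proves the first bound. The second follows from Lemma 1 with $\kappa=1$ and $\epsilon=0$. ∎

## B Proof of Theorem 6

**Proof of Lemma 4.** *Part 1.* The zero function is a subsolution, and $\beta u$ is a supersolution for $\beta\ge1$. The claim follows from the fact at the start of Appendix A.

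*Part 2.* Initially $V_\beta(s)$ is linear in $\beta$. The tables with $\beta\le\beta_j$ have all received the same sequence of backups. A backup takes a maximum of nonnegative combinations of entries, plus constants, and so preserves convexity in $\beta$.

*Part 3.* At the start of phase $j$, the argument of part 2 applies to all indices $\beta\le\beta_{j-1}$. Comparing slopes gives
$$\frac{V_{\beta_j}-V_0}{\beta_j}\le\frac{V_{\beta_{j-1}}-V_{\beta_j}}{\kappa/(2J)} .$$
Since $V_{\beta_j}\ge V^*\ge V_0$ and $\beta_j\le2$, we get $0\le V_{\beta_j}-V_0\le MG$. During the phase, $V_{\beta_{j-1}}$ is fixed, $V_{\beta_j}$ never increases, and $V_0$ never decreases. So $G$ never decreases, and the inequality persists.

*Part 4.* A trial starts only if $V_1(s_1)-V_0(s_1)>\epsilon$. Backups preserve the order $V_1\le V_{\beta_j}$, so part 3 gives
$$G(s_1)>\epsilon/M. \tag{1}$$
Every later state is drawn with $G>0$, and backups do not decrease $G$.

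There are no self-loops, so after the backups at $s$,
$$V_{\beta_j}(s)=r(s,a)+p(\cdot\mid s,a)^TV_{\beta_j}. \tag{2}$$
The frozen table is a supersolution, so $V_{\beta_{j-1}}(s)\ge r(s,a)+p(\cdot\mid s,a)^TV_{\beta_{j-1}}$. Subtracting (2) gives $G(s)\ge p(\cdot\mid s,a)^TG$. ∎

**Lemma 12 (Length of a Trial).** *Conditioned on the past, a trial has expected length at most $H$ with a finite horizon, and $O(HJ)$ with discounting.*

*Proof.* The first claim is immediate. For the second, fix a path $s_1,\dots,s_{t+1}$. It determines the actions and the tables along it. Let $G_i$ and $G_i'\ge G_i$ be the values of $G(s_i)$ before and after the backups at step $i$. The trial begins with this path with probability
$$\prod_{i=1}^tp(s_{i+1}\mid s_i,a_i)\frac{G_{i+1}}{G_i'}\le\frac{G_{t+1}}{G_1}\prod_{i=1}^tp(s_{i+1}\mid s_i,a_i).$$
By (1) and $G\le2R$, we have $G_{t+1}/G_1\le2RM/\epsilon\le J2^J\le4^J$. Summing over paths, the trial visits more than $t$ states with probability at most $\min\{1,4^Je^{-t/H}\}$. The sum of these bounds over $t\ge0$ is $O(HJ)$. ∎

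**Proof of Lemma 5.** Let $F=(V_{\beta_j}-Z)_+$. Since $Z\ge V^*\ge V_0$, Lemma 4(3) gives $F\le MG$. Hence $f\in[0,M]$ and $F=fG$ everywhere. The numerator $F$ never increases and $G$ never decreases, so $f$ never increases. Outside $C$ we have $V_{\beta_j}\le(1+\kappa)u\le Z$, so $f=0$ there.

Consider the moment after the backups at a visited state $s$. Subtract $Z(s)\ge r(s,a)+p(\cdot\mid s,a)^TZ$ from (2) and take positive parts. This gives $F(s)\le p(\cdot\mid s,a)^TF$, and therefore
$$\sum_{s'}\frac{p(s'\mid s,a)G(s')}{G(s)}f(s')=\frac{p(\cdot\mid s,a)^TF}{G(s)}\ge f(s). \tag{3}$$

Let $y_t$ be the value of $f(s_t)$ on arrival at step $t$, and let $d_t$ be its decrease under the backups at that step. Set both to zero once the trial has ended. By (3), $\mathbb Ey_{t+1}\ge\mathbb Ey_t-\mathbb Ed_t$.

By Lemma 12 and $y_t\le M$, we have $\mathbb Ey_t\to0$. Hence $y_1\le\mathbb E\sum_td_t$. Step $t$ changes $f$ only at $s_t$, and $f$ vanishes outside $C$, so $\sum_td_t$ is the decrease of $\Phi$. ∎

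**Proof of Theorem 6.** By Lemma 4(1), $V_0\le V^\pi\le V^*\le V_1$, where $\pi$ is greedy for $V_0$. The stopping rule therefore gives soundness and $\epsilon$-optimality.

Let $\xi=\kappa\epsilon/4$. We may assume that $c<\infty$. Fix a $(1+\kappa,\xi)$-certificate $C$ of size $c$, with witness $Z$. If $c=0$, then $(1+\kappa)u(s_1)\le V^*(s_1)+\xi\le u(s_1)+\xi$. So $u(s_1)\le\epsilon/4$, and the algorithm stops before its first trial. Assume from now on that $c\ge1$.

*One phase.* Consider a run with budget $n\ge10Mc$. If all trials of phases $1,\dots,j$ are performed, let $x_j=(V_{\beta_j}(s_1)-Z(s_1))_+$, evaluated at the end of phase $j$. Otherwise let $x_j=0$. Define $x_0$ in the same way from the initial table, so that $x_0\le2R\le2^J\xi$.

Let $\varphi_k$ be the value of $f(s_1)$ at the start of trial $k$ of phase $j$, or zero if that trial is not performed. Since $0\le\Phi\le Mc$, Lemma 5 gives $\mathbb E\sum_{k\le n}\varphi_k\le Mc$, conditioned on the history before the phase.

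If the phase is completed, the final value of $f(s_1)$ is at most every $\varphi_k$. Moreover,
$$G(s_1)\le V_{\beta_{j-1}}(s_1)-V^*(s_1)\le x_{j-1}+\xi .$$
In all cases, then, $x_j\le(x_{j-1}+\xi)\cdot\frac1n\sum_k\varphi_k$. Taking expectations,
$$\mathbb Ex_j\le\tfrac1{10}\big(\mathbb Ex_{j-1}+\xi\big).$$

*One run.* Iterating gives $\mathbb Ex_J\le5^{-J}\xi+\xi/9<\xi/3$. Suppose the run ends without stopping. Convexity at the indices $0$, $1$ and $\beta_J=1+\kappa/2$, together with $V_1\ge V^*$, gives
$$\epsilon<V_1(s_1)-V_0(s_1)\le\frac2\kappa\big(V_{\beta_J}(s_1)-V_1(s_1)\big)\le\frac2\kappa(x_J+\xi).$$
This forces $x_J>\xi$. By Markov's inequality, the run fails to stop with probability at most $1/3$.

*All runs.* Let $n^*\le20Mc$ be the first budget that is at least $10Mc$. Each run starts from fresh tables, so the expected sum of the budgets used is at most
$$2n^*+\sum_{i\ge1}3^{-i}2^in^*=4n^*\le320Jc/\kappa .$$
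A run with budget $n$ has at most $Jn$ trials, which proves the bound on trials. Each step makes at most $J+2$ backups, so Lemma 12 gives the bounds on backups. ∎

## C Proofs of Section 4.2

**Proof of Corollary 7.** Let $g(\beta)=\ln(1+c_\beta(\kappa\epsilon/4))$. This function is nondecreasing, and it takes values in $[0,\ln(|\mathcal S|+1)]$ because $\mathcal S$ is always a certificate. Therefore
$$\int_1^2\big(g(\beta+2\kappa)-g(\beta)\big)\,d\beta\le2\kappa\ln(|\mathcal S|+1)=\delta .$$
The integrand is nonnegative, so it is at most $1$ outside a set of measure $\delta$. For such $\beta$, the inequality $(1+\kappa)\beta\le\beta+2\kappa$ and Lemma 1 give
$$c_{(1+\kappa)\beta}(\kappa\epsilon/4)\le e\,\big(1+\mathrm{OPT}_\beta(\kappa\epsilon/4)\big).$$
Apply Theorem 6 with the heuristic $\beta u$. ∎

**Proof of Corollary 8.** Let $C$ be the set expanded by a planner that attains $\mathrm{OPT}_1(\kappa\epsilon/4)$, and let $Z\le u$ be the witness from Lemma 1. Let $C^+$ consist of $s_1$ and all successors of states in $C$. Then $C\subseteq C^+$ and $|C^+|\le1+B|C|$.

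Define $Z^+=Z$ on $C^+$ and $Z^+=(1+\kappa)u$ elsewhere. On $C$ we have $TZ^+=TZ\le Z=Z^+$. Outside $C$ we have $TZ^+\le T((1+\kappa)u)\le u\le Z^+$. Also $Z^+(s_1)=Z(s_1)$. Thus $C^+$ is a $(1+\kappa,\kappa\epsilon/4)$-certificate, and Theorem 6 applies. ∎

## D Proofs of Section 4.3

**Proof of Theorem 9.** Let $m=\lfloor1/\kappa\rfloor$ and $v=1-1/m^2$. The MDP begins with a deterministic path of $H-1$ states, with zero rewards along it. At the last of these states, one action pays $v$ and terminates. Each of $n$ other actions pays zero and leads uniformly to its own group of $m$ terminal states. In each group, one uniformly and independently chosen state pays $0$, and the others pay $1$.

We have $(1+\kappa)(1-1/m)\le v$. Hence $V^*(s_1)=v$. Expanding the path and the $n$ zero-reward terminal states proves this, under either of the heuristics $u$ and $(1+\kappa)u$. That takes at most $2n$ expansions.

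An $\epsilon$-sound planner returns at most $v+\epsilon<1$. It must first expand the zero-reward state of every group. Otherwise, raising that reward to $1$ would leave its run unchanged and make $V^*(s_1)=1$.

Finding this state takes $(m+1)/2\ge1/(2\kappa)$ expansions per group, on average over the random choice. So some choice requires at least $n/(2\kappa)$ expansions of terminal states in expectation. A trial-based planner needs a separate walk of $H$ steps for each of them. ∎

**Proof of Proposition 10.** Let $u\equiv1$ and $L=(1+\frac1{4\kappa})^d$. The MDP has a chain $x_0=s_1,x_1,\dots,x_d$. It also has a complete binary tree with root $z$, a single action per state, fair transitions and $2^{\lceil\log_22L\rceil}$ leaves. Each leaf pays $1$, and the other states of the tree pay zero.

The state $x_d$ has two actions, leading to terminal states $y$ and $y'$. All rewards at these three states are zero. Set $g_d=1$, and for $i<d$ define
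$$q_i=\frac{g_{i+1}}{2\kappa+g_{i+1}},\qquad g_i=\kappa q_i,\qquad\text{so that}\quad(1-q_i)g_{i+1}=2\kappa q_i .$$
At $x_i$, a safe action pays $1-g_i$ and terminates. A risky action pays zero, and moves to $z$ with probability $q_i$ and to $x_{i+1}$ otherwise. Since $1/g_i=2/g_{i+1}+1/\kappa$, we have $g_0\ge\kappa2^{-d-1}>\epsilon$.

Assign the value $1-g_i$ to $x_i$, zero to $y$ and $y'$, and $1+\kappa$ to the tree. The risky action at $x_i$ is then worth
$$(1-q_i)(1-g_{i+1})+q_i(1+\kappa)=1-g_i .$$
So $V^*(x_i)=1-g_i$, and expanding the chain, $y$ and $y'$ proves this under the heuristic $(1+\kappa)u$. Thus $\mathrm{OPT}_{1+\kappa}(0)\le d+3$.

Now run Bounded RTDP. Until both $y$ and $y'$ have been visited, $V_1=1$ on the chain and the tree. During this time the risky actions are greedy, and the gap at $s_1$ is at least $g_0>\epsilon$. So two different trials must reach $x_d$.

After the first such trial, $V_0(x_i)=1-g_i$ for all $i$, and the gap at $x_i$ equals $g_i$. During the first $L$ trials at most half of the leaves are visited, so the gap at $z$ is at least $1/2$. While waiting for the second visit to $x_d$, a trial therefore moves from $x_i$ to $x_{i+1}$ with probability at most
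$$\frac{2\kappa q_i}{2\kappa q_i+q_i/2}=\Big(1+\frac1{4\kappa}\Big)^{-1}.$$
It reaches $x_d$ with probability at most $1/L$. By a union bound, the second visit occurs within the first $L/2$ trials with probability at most $1/2$. ∎

## E Proof of Theorem 11

**Failure event.** Let $\lambda=(N+4)\ln(2KH)>2$. For $n$ independent samples from a distribution $p$ on at most $N+1$ outcomes,
$$\Pr\{\mathrm{KL}(\hat p\,\|\,p)>\lambda/n\}\le(n+1)^{N+1}e^{-\lambda}$$
(Cover and Thomas, 2006, Theorem 11.2.1). Also $\|\sqrt{\hat p}-\sqrt p\|_2^2\le\min\{2,\mathrm{KL}(\hat p\,\|\,p)\}$.

Call episode $k$ *good* if $\|\sqrt{\hat p}-\sqrt p\|_2^2\le\alpha$ held for all pairs at the start of episodes $1,\dots,k$. This is determined before episode $k$ is played.

Draw the sequence of outcomes of each pair in advance. Whether a pair is ever tried is independent of its own sequence, and at most $KH$ pairs are tried. So some episode fails to be good with probability at most $KH\cdot K(K+1)^{N+1}e^{-\lambda}\le1/K$. Such episodes add at most $R$ to the expected regret.

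**Optimism.** Consider a good episode. The table $\bar V$ takes values in $[0,R]$. Let $\{q,q'\}=\{p,\hat p\}$, $w=\bar V-q^T\bar V$, and $\sigma_q=\|\sqrt q\,w\|_2=\sqrt{\mathrm{Var}_q(\bar V)}$. The triangle inequality gives
$$\sigma_{q'}\le\|\sqrt{q'}\,w\|_2\le\sigma_q+R\sqrt\alpha .$$
Writing $\hat p-p=(\sqrt{\hat p}-\sqrt p)(\sqrt{\hat p}+\sqrt p)$ and applying Cauchy–Schwarz,
$$|(\hat p-p)^T\bar V|=|(\hat p-p)^Tw|\le2\sigma_q\sqrt\alpha+R\alpha .$$
Let $b=\bar Q(s,a)-r(s,a)-p^T\bar V$. Taking $q=\hat p$ for the lower bound and $q=p$ for the upper bound,
$$0\le b\le4\sigma_p\sqrt\alpha+4R\alpha . \tag{4}$$
By induction over the updates, $\bar V\ge V^*$ in every good episode.

**Regret decomposition.** Let $\Delta_t$ be the decrease of $\bar V(s_t)$ at step $t$. Attach the index $t$ to the other quantities of the chosen pair. The table at the start of the episode satisfies
$$\bar V(s_t)\le r_t+p_t^T\bar V+\Delta_t+b_t . \tag{5}$$
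Let $\Sigma$ denote the sum over all good episodes and all steps $t<\tau$ in them. Put $X=\mathbb E\,\Sigma\,b_t$ and $Y=\mathbb E\,\Sigma\,\sigma_{p_t}^2$.

We have $\Sigma\,\Delta_t\le R|C|$. Lemma 2 with $e=\Delta+b$ therefore gives
$$\mathbb E[\mathrm{Regret}(K)]\le\Big(1+\frac1\kappa\Big)\big(R|C|+X\big)+\frac{K\epsilon}\kappa+R . \tag{6}$$

**Bounding $X$.** A pair is tried at most once per episode, so $\Sigma\,\alpha_t\le\Lambda:=\lambda|C|A(2+\ln K)$. By (4) and Cauchy–Schwarz,
$$X\le4\sqrt{\Lambda Y}+4R\Lambda .$$
By (5),
$$\sigma_{p_t}^2\le\big(p_t^T\bar V^2-\bar V(s_t)^2\big)+2R\,(r_t+\Delta_t+b_t).$$
Within an episode, the first term telescopes in expectation to at most $R^2$, and the expected total reward is at most $R$. Hence
$$Y\le3R^2K+2R^2|C|+2RX .$$
Substitute this into the bound on $X$, and use $|C|\le\Lambda$ and $4\sqrt{2R\Lambda X}\le X/2+16R\Lambda$. This gives $X=O(R\sqrt{\Lambda K}+R\Lambda)$. Together with (6), it proves the theorem. ∎
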